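\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Short Self-Contained Proof of the Corrected Verification Theorem for Polynomial Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control Barrier Functions (CBFs) reduce the safety of a control system to a linear constraint on its input. For polynomial systems, Clark proposed two sum-of-squares identities to verify that this constraint is feasible and that it implies safety. His proof cites the Positivstellensatz, which carries almost all of the difficulty. We give a complete proof that needs no quantifier elimination, Sturm sequences, trace forms, or uniqueness of real closures. Its central step moves sign conditions from an ordered field to the real numbers using only the two endpoints of one interval. The theorem is false as printed, so we prove a corrected form. After a sign is fixed, the first identity is solvable exactly when the candidate is a CBF on every compact subset of its superlevel set. The second identity makes every safely initialized trajectory that obeys the constraint remain safe. Safe trajectories exist for all time if the certified set is compact, the gradient of the candidate does not vanish on its zero level there, and bounded inputs suffice on that level. Counterexamples show that none of these restrictions can be deleted.
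\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller for a vehicle, a robot, or a power network must keep the state inside a prescribed region. Control Barrier Functions (CBFs) encode this requirement as one linear inequality on the input \cite{ames}. The inequality is useful only where it has a solution, and so a candidate CBF has to be verified before it is used.

Clark's verification theorem \cite[Theorem 4]{clark} addresses this question for polynomial systems. It asserts that a polynomial $b$ is a CBF exactly when a certain sum-of-squares (SOS) identity is solvable, and that a second identity places $\{b\geq 0\}$ in the viability kernel. The proof in \cite{clark} is brief because it invokes the Positivstellensatz \cite{krivine,stengle}. The work behind that citation is unavoidable in some form, since the verification theorem implies the solution of Hilbert's seventeenth problem (Section \ref{subsec:hilbert}). A simpler proof must therefore simplify the algebra.

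The hard algebraic step is to pass from a solution of polynomial inequalities in a large ordered field to a real solution. We do this by taking a maximal subfield for which the passage is possible and adjoining an element of least degree. All polynomials of lower degree have their roots in the subfield. The new element therefore lies in an interval whose endpoints can already be sent to real numbers, and elementary calculus finds its image between them. The paper makes three contributions.
\begin{itemize}
\item We give a short proof of this passage, which is the Artin--Lang theorem over $\R$. With two classical lemmas, also proved here, it yields the Positivstellensatz.
\item We deduce, for arbitrary polynomial data, that the sign-corrected first identity is solvable if and only if $b$ is a CBF on each compact subset of $\{b\geq0\}$. When $\{b\geq 0\}$ is compact, this is the equivalence asserted in \cite{clark}.
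\item We prove that the second identity keeps safely initialized trajectories safe if they obey the CBF constraint. We prove viability under compactness, a nonvanishing gradient, and a bound on the inputs needed at the boundary. The unconditional viability claim of \cite{clark} fails even for the unit disc.
\end{itemize}

Section \ref{sec:related} compares the argument with earlier ones, and Section \ref{sec:prelim} proves the two classical lemmas. Section \ref{sec:verification} contains the main proof. Section \ref{sec:examples} collects the examples, and Section \ref{sec:conclusion} closes the paper.

\section{Related Work}
\label{sec:related}

The sign in the first identity is corrected in Clark's later paper \cite[Section IV-B]{clark2}, which also adds a nonvanishing gradient to the definition of a CBF. That paper, and extensions to input constraints \cite{dai} and differential-algebraic systems \cite{zhang}, again quote the Positivstellensatz. Mestres and Cort\'es \cite{mestres} showed that a boundary condition does not produce a class-K function on an unbounded set. Alyaseen, Atanasov, and Cort\'es \cite{alyaseen} showed that a CBF for a disc may admit no bounded safe feedback. Our disc example is of the same kind, and it excludes every open-loop input as well. The invariance arguments below are standard ones from comparison and viability theory \cite{konda,aubin}.

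The usual proofs of the Positivstellensatz construct an ordered field and then transfer a point from it to $\R$. Our first half is the classical one. Lemma \ref{lemma:order} is the maximal-cone argument \cite{krivine}, \cite[Chapter 4]{bcr}. Lemma \ref{lemma:ivp} is the degree descent of Artin and Schreier \cite{as}, applied directly to sign changes as in \cite[Section 3]{lpr}.

The simplification is in the transfer. Artin \cite{artin} and Lang \cite{lang} rely on Sturm's theorem and an induction on transcendence degree. Other proofs eliminate quantifiers, either by the Cohen--H\"ormander method of sign tables and remainders \cite{cohen}, \cite[Chapter 1]{bcr} or by Hermite's trace forms \cite{pr}. Model-theoretic proofs combine an embedding test with uniqueness of real closures \cite{adh}. Lemma \ref{lemma:specialize} uses none of these tools. It counts no roots, and it needs neither Rolle's theorem nor the fundamental theorem of algebra in the large field.

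The closest precedents are Cohen's induction on degree and the Sturm-free proof of uniqueness of real closures by Gross and Hafner \cite{gh}. Choosing an element of least degree and locating it among roots of lower-degree polynomials is a known device from that line of work. Our monotonicity step is the argument of Thom's lemma \cite{cr}. What we add is to run these ideas in one direction only, on a maximal subfield and a single interval, so that the root sets in two fields never have to be matched. We know of no earlier source for this arrangement. The algebraic statements themselves are all classical.

\section{Preliminaries and Background}
\label{sec:prelim}

Rings are commutative and have a unit. A \emph{cone} in a ring is a subset that contains all squares and is closed under sums and products. It is \emph{proper} if it does not contain $-1$. In $\R[x]=\R[x_1,\ldots,x_n]$, the cone generated by one polynomial $P$ consists of the polynomials $\sigma_0+\sigma_1P$ with $\sigma_0,\sigma_1$ SOS.

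\begin{Lemma}
\label{lemma:order}
If $T$ is a proper cone in a ring $A$, then some homomorphism from $A$ to an ordered field is nonnegative on $T$.
\end{Lemma}

\begin{proof}
By Zorn's lemma we may take $T$ to be a maximal proper cone. If $a\notin T$, then the larger cone $T+aT$ contains $-1$, so $-at\in 1+T$ for some $t\in T$. For $a,a'\notin T$, multiplying two such relations gives $aa'tt'\in1+T$. If $-aa'$ were in $T$, then $-1$ would be too. Thus
\begin{equation}
\label{eq:prime}
a,a'\notin T\quad\Longrightarrow\quad -aa'\notin T.
\end{equation}
Taking $a'=-a$ shows that $A=T\cup-T$, so $J=T\cap-T$ is a proper ideal. If $a,a'\notin J$, we may change their signs so that $a,a'\notin T$, and (\ref{eq:prime}) gives $aa'\notin J$. Hence $A/J$ is a domain ordered by the image of $T$. The order extends to its fraction field.
\end{proof}

An ordered field $L$ has the \emph{intermediate value property} (IVP) if, whenever $H\in L[y]$ and $a,a'\in L$ satisfy $H(a)H(a')<0$, the polynomial $H$ has a root in $L$ between $a$ and $a'$.

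\begin{Lemma}
\label{lemma:ivp}
Every ordered field has an ordered extension with the IVP.
\end{Lemma}

\begin{proof}
By Zorn's lemma, take a maximal ordered extension $L$ inside an algebraic closure. Suppose that $H,a,a'$ violate the IVP, with $d=\deg H$ least. Then $d\geq2$. Also $H$ is irreducible, since one of its irreducible factors changes sign. By maximality, the order of $L$ does not extend to the field $L[y]/(H)$. By Lemma \ref{lemma:order}, the cone generated in that field by the positive elements of $L$ contains $-1$. Thus in $L[y]$
$$1+\sum_j c_jU_j^2=HQ,\qquad c_j>0,\quad \deg U_j<d.$$
The left side is positive everywhere on $L$. So $Q$ has no root in $L$ and $Q(a)Q(a')<0$. But $\deg Q\leq d-2$, contrary to the choice of $d$.
\end{proof}

\section{Problem Formulation: CBF Verification}
\label{sec:verification}

We set up the verification problem, prove the transfer step, and then derive the theorem.

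\subsection{Problem Statement and Background on CBFs}

The system is
\begin{equation}
\label{eq:dynamics}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f$ and $g$ have polynomial entries. A \emph{trajectory} is a locally absolutely continuous solution for a locally integrable input. Fix polynomials $h$ and $b$, and write
$$\cC=\{h\geq0\},\qquad \cS=\{b\geq0\},\qquad \cD=\cS\cap\cC,$$
$$p=\frac{\partial b}{\partial x}f,\qquad q=(q_1,\ldots,q_m)=\frac{\partial b}{\partial x}g.$$

\begin{definition}
The \emph{viability kernel} of the safe region $\cC$ is the set of initial states of trajectories that are defined on $[0,\infty)$ and remain in $\cC$.
\end{definition}

A class-K function is continuous, strictly increasing, and zero at zero. We take such functions to be defined on all of $\R$, which can always be arranged by odd extension.

\begin{definition}
The polynomial $b$ is a \emph{CBF on} $X\subseteq\cS$ if there is a class-K function $\alpha$ for which
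\begin{equation}
\label{eq:cbf}
p(x)+q(x)u\geq-\alpha(b(x))
\end{equation}
has a solution $u$ at every $x\in X$. It is a \emph{CBF} if this holds for $X=\cS$, as in \cite{clark}.
\end{definition}

\begin{problem}
Certify by polynomial identities that (\ref{eq:cbf}) is feasible and that enforcing it keeps the state in $\cC$.
\end{problem}

\subsection{Specialization to Real States}

Let $L\supseteq\R$ be an ordered field. A \emph{specialization} of a finite set $E\subseteq L$ is an $\R$-algebra homomorphism $\varphi:\R[E]\to\R$ that preserves the sign of every element of $E$. Here $\R[E]$ is the subalgebra of $L$ generated by $E$. The next lemma is the heart of the proof.

\begin{Lemma}
\label{lemma:specialize}
If $L$ has the IVP, then every finite subset of $L$ has a specialization.
\end{Lemma}

\begin{proof}
Call an $\R$-subalgebra of $L$ \emph{good} if all its finite subsets have specializations. The algebra $\R$ is good, and so is the union of a chain of good algebras. Let $k$ be a maximal good algebra. It is a field, because a specialization of finitely many numerators and denominators extends to the fractions and preserves their signs.

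Suppose that $k\neq L$. Choose $\xi\in L\setminus k$ of least degree $d$ over $k$, with $d=\infty$ for a transcendental element. Replacing $\xi$ by $1/\xi$ if necessary, assume that $|\xi|<1$. If $d<\infty$, let $F$ be the monic minimal polynomial of $\xi$. If $d=\infty$, ignore every mention of $F$. We show that $k[\xi]$ is good, which contradicts maximality.

It suffices to specialize $\{G(\xi):G\in\cP\}$, where $\cP\subseteq k[y]$ is a finite set of nonzero polynomials of degree less than $d$. Enlarge $\cP$ so that it contains $F'$ and the nonzero derivatives of all its members.

\emph{Step 1: Choose an interval.} A root in $L$ of a member of $\cP$ has degree less than $d$ over $k$, and hence lies in $k$. Among these roots and $\pm1$, let $a_-<\xi<a_+$ be the two neighbors of $\xi$. Then $a_\pm\in k$. For $G\in\cP$, let $s_G=\pm1$ be the sign of $G(\xi)$. The IVP gives
\begin{equation}
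\label{eq:signs}
s_GG>0\ \text{ on }(a_-,a_+),\qquad s_GG(a_\pm)\geq0.
\end{equation}

We claim that $F(a_-)F(a_+)<0$. Neither value is zero, since $F$ is irreducible over $k$ and $d\geq2$. Let $\zeta$ be the largest root of $F$ in $(a_-,a_+)$, which exists because $\xi$ is a root. Write $F=(y-\zeta)Q$. Then $Q(\zeta)=F'(\zeta)$ has sign $s_{F'}$, and $Q$ has no root in $[\zeta,a_+]$. By the IVP, $Q(a_+)$ and hence $F(a_+)$ have sign $s_{F'}$. The same argument at the smallest root shows that $F(a_-)$ has sign $-s_{F'}$.

\emph{Step 2: Specialize the endpoints.} Let $E_0\subseteq k$ consist of $a_-$, $a_+$, $a_+-a_-$, and the coefficients and values at $a_\pm$ of $F$ and of all $G\in\cP$. Take a specialization $\varphi:B\to\R$ of $E_0$, where $B=\R[E_0]$. For $H\in B[y]$, write $H^\varphi$ for the real polynomial obtained by applying $\varphi$ to its coefficients. The real interval $V=(\varphi(a_-),\varphi(a_+))$ is nonempty, and we claim that
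\begin{equation}
\label{eq:realsigns}
s_GG^\varphi>0\ \text{ on }V\qquad(G\in\cP).
\end{equation}
We use induction on $\deg G$. A constant $G$ belongs to $E_0$, so its sign is preserved. Otherwise $(G^\varphi)'=(G')^\varphi$ has constant nonzero sign on $V$, so $s_GG^\varphi$ is strictly monotone on the closure of $V$. By (\ref{eq:signs}) it is nonnegative at both endpoints. It is therefore positive between them.

\emph{Step 3: Extend to $\xi$.} If $d=\infty$, choose any $c\in V$. If $d<\infty$, then $F^\varphi$ has opposite signs at the endpoints of $V$, and we choose a root $c\in V$. The kernel of the evaluation map $B[y]\to B[\xi]$ is zero in the first case. In the second it is generated by $F$, as division by this monic polynomial shows. In both cases $H(\xi)\mapsto H^\varphi(c)$ is a well-defined $\R$-algebra homomorphism $B[\xi]\to\R$. By (\ref{eq:realsigns}), it preserves the sign of $G(\xi)$ for every $G\in\cP$.
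\end{proof}

The three lemmas give the Positivstellensatz by the usual localization.

\begin{proposition}
\label{prop:psatz}
Let $I\subseteq\R[x]$ be an ideal, let $T$ be the cone generated by $P_1,\ldots,P_s\in\R[x]$, and let $v\in\R[x]$. Suppose that no real zero of $I$ satisfies $P_1,\ldots,P_s\geq0$ and $v\neq0$. Then $v^{2r}+t\in I$ for some $t\in T$ and some integer $r\geq1$.
\end{proposition}

\begin{proof}
The elements $t/v^{2j}$, with $t\in T$ and $j\geq0$, form a cone in $A=(\R[x]/I)[1/v]$. Suppose that it is proper. Lemmas \ref{lemma:order} and \ref{lemma:ivp} give a homomorphism, nonnegative on this cone, from $A$ to an ordered field $L$ with the IVP. We identify $\R$ with its image. The image $z\in L^n$ of $x$ is a zero of $I$ with $P_i(z)\geq0$ for all $i$ and $v(z)\neq0$. Specializing the coordinates of $z$ together with these values produces a real point that was excluded.

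Hence $-1=t/v^{2j}$ in $A$ for some $t$ and $j$. This means that $v^{2l}(v^{2j}+t)\in I$ for some $l\geq1$. Take $r=j+l$ and replace $t$ by $v^{2l}t$.
\end{proof}

\subsection{Verification of CBFs}

The two identities are
\begin{equation}
\label{eq:cert1}
\eta b+\sum_{i=1}^m\theta_iq_i+\alpha_0-\alpha_1p+p^{2r}=0,
\end{equation}
\begin{equation}
\label{eq:cert2}
\beta_0+\beta_1b+wh+1=0.
\end{equation}
The unknowns are polynomials $\eta,\theta_i,w$, SOS polynomials $\alpha_0,\alpha_1,\beta_0,\beta_1$, and an integer $r\geq0$. They are the identities of \cite[Theorem 4]{clark}, except that $-\alpha_0$ is printed there in place of $+\alpha_0$.

\begin{Theorem}
\label{theorem:main}
Let $f,g,b,h$ be polynomial.

(a) The following are equivalent:
\begin{itemize}
\item[(i)] identity (\ref{eq:cert1}) is solvable;
\item[(ii)] $b$ is a CBF on every compact subset of $\cS$;
\item[(iii)] no $x$ has $b(x)=0$, $q(x)=0$, and $p(x)<0$.
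\end{itemize}
In particular, (\ref{eq:cert1}) is solvable for every CBF, and the converse holds when $\cS$ is compact.

(b) Identity (\ref{eq:cert2}) is solvable if and only if $h$ has no zero in $\cS$. In that case, every trajectory that starts in $\cD$ and satisfies (\ref{eq:cbf}) for almost all $t$ remains in $\cD$. If it is defined on $[0,\infty)$, its initial state lies in the viability kernel.

(c) Suppose that (\ref{eq:cert2}) is solvable and that $\cD$ is compact. Suppose also that, for some constant $M\geq0$,
\begin{equation}
\label{eq:bounded}
\nabla b\neq0\quad\text{and}\quad p+M|q|\geq0
\end{equation}
on $Z=\cD\cap\{b=0\}$. Then all of $\cD$ lies in the viability kernel. For compact $\cD$, condition (\ref{eq:bounded}) is automatic if (\ref{eq:cert1}) is solvable with $r=0$.
\end{Theorem}

\begin{proof}
(a) Assume (i). After multiplying (\ref{eq:cert1}) by $p^2$, we may take $r\geq1$. Given a compact $X\subseteq\cS$, choose $N>0$ with $-\eta\leq N$ on $X$, and set $\alpha(s)=(Ns)^{1/(2r)}$ for $s\geq0$. Inequality (\ref{eq:cbf}) is solvable at points of $X$ where $q\neq0$ or $p\geq0$. At the remaining points, (\ref{eq:cert1}) gives $p^{2r}\leq-\eta b\leq Nb$, so $p\geq-\alpha(b)$. This proves (ii). Taking $X$ to be a single point shows that (ii) implies (iii). Finally, (iii) implies (i) by Proposition \ref{prop:psatz} with $I=(b,q_1,\ldots,q_m)$, the single generator $P_1=-p$, and $v=p$.

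(b) At a zero of $h$ in $\cS$, the left side of (\ref{eq:cert2}) is at least $1$. If there is no such zero, Proposition \ref{prop:psatz} with $I=(h)$, $P_1=b$, and $v=1$ gives (\ref{eq:cert2}).

Suppose that $b(x(t_1))<0$ along a trajectory as in the statement. Let $t_0$ be the last earlier time with $b(x(t_0))=0$. Then $\frac{d}{dt}b(x(t))\geq-\alpha(b(x(t)))>0$ almost everywhere on $(t_0,t_1)$, which is impossible. So the trajectory stays in $\cS$. There $h$ does not vanish, so $h(x(t))$ stays positive.

(c) Choose $\lambda>0$ with $\lambda|\nabla b|^2>M$ on the compact set $Z$. For $0<\epsilon\leq1$, define the locally Lipschitz maps
$$\mu_\epsilon=\frac{Mq^{T}}{|q|+\epsilon},\qquad f_\epsilon=f+g\mu_\epsilon+\epsilon\lambda\nabla b.$$
Since $q\mu_\epsilon\geq M|q|-M\epsilon$, we have $\nabla b\cdot f_\epsilon>0$ on $Z$. Also $h>0$ on $\cD$. Thus the solution $x_\epsilon$ of $\dot x=f_\epsilon(x)$ from a given point of $\cD$ cannot leave $\cD$, and by compactness it exists for all $t\geq0$.

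The curves $x_\epsilon$ are uniformly Lipschitz, and $|\mu_\epsilon|\leq M$. Along some sequence $\epsilon\to0$, the curves converge locally uniformly to a curve $x$ in $\cD$, and the inputs $\mu_\epsilon(x_\epsilon)$ converge weak-$*$ in $L^\infty$ to an input $u$. The dynamics are affine in the input, so the limit of the integral equation shows that $(x,u)$ solves (\ref{eq:dynamics}).

If (\ref{eq:cert1}) holds with $r=0$, then $p>0$ wherever $b=0$ and $q=0$. Hence $\nabla b\neq0$ on $Z$. Moreover, $q\neq0$ on the compact set $Z\cap\{p\leq0\}$, so $-p/|q|$ is bounded there. This gives (\ref{eq:bounded}).
\end{proof}

Parts (a) and (b) correspond to the two paragraphs of the proof in \cite{clark}. Part (c) supplies the existence of safe trajectories, which that proof takes for granted.

\section{Examples}
\label{sec:examples}

\subsection{Why the Statement Must Be Corrected}

\emph{The sign.} With $-\alpha_0$ in (\ref{eq:cert1}), every $b$ has the certificate $r=1$, $\alpha_0=p^2$, with all other multipliers zero. This includes $b=x$ for $\dot x=-1$, which is not a CBF. All certificates in the rest of this subsection have $\alpha_0=0$, so they are valid with either sign.

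\emph{Compact subsets in (a).} Following \cite[Example IV.1]{mestres}, take $\dot x_1=x_1x_2+1$, $\dot x_2=-x_2+u$, and $b=x_1$. Then $x_2b-p+1=0$ is a certificate. However, $q=0$ and $p$ is unbounded below on $\{b=1\}$, so no single class-K function works on $\cS$.

\emph{Safe initial states.} Take $\dot x=u$, $b=1-x^2$, and $h=x^2-2$. Both identities are solvable, since $p=0$ and $b+h+1=0$. Yet $\cS$ and $\cC$ are disjoint. Thus $\cD$ cannot be replaced by $\cS$.

In the next three examples $h=b+1$, so (\ref{eq:cert2}) holds as $b-h+1=0$, and $\cD=\cS$. Each violates exactly one requirement of part (c).

\emph{Compactness in (c).} For $\dot x=1+x^2$ and $b=x$, we have the certificate $xb-p+1=0$. Every trajectory escapes in finite time, so the viability kernel is empty.

\emph{The gradient.} For $\dot x=1$ and $b=-x^2$, we have the certificate $4b+p^2=0$, and $\cS=\{0\}$. Every trajectory leaves $\cC=[-1,1]$.

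\emph{The input bound.} Take $b=1-x_1^2-x_2^2$ and
$$\dot x_1=1+x_1u,\qquad \dot x_2=x_1^2+x_2^2-1.$$
Then $q=-2x_1^2$ and $p=-2x_1+2x_2b$. Hence $b$ is a CBF with $\alpha(s)=2s$, and it has the certificate
$$(8x_1x_2-4x_2^2b)\,b+2q+p^2=0.$$
Consider any trajectory from $(0,1)\in\cS$. The function $z=x_2-1$ satisfies
$$\dot z=(x_2+1)z+x_1^2,\qquad z(0)=0.$$
The coordinate $x_1$ cannot vanish on an interval, since there we would have $\dot x_1=1$. Variation of constants therefore gives $z(t)>0$ for all $t>0$. It follows that $\dot z\geq2z$, so the trajectory cannot remain in the disc $\cC$ for all time. Thus $(0,1)$ lies outside the viability kernel.

\subsection{Hilbert's Seventeenth Problem}
\label{subsec:hilbert}

Let $P\neq0$ be a nonnegative polynomial in $x_1,\ldots,x_n$. Add a state $x_0$, and take $\dot x_0=P$, $\dot x_i=0$ for $i\geq1$, and $b=x_0$. Then $b$ is a CBF. Setting $x_0=0$ in (\ref{eq:cert1}) gives $\alpha_1P=P^{2r}+\alpha_0$ with SOS polynomials in $x_1,\ldots,x_n$. In particular $\alpha_1\neq0$, and
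$$P=\frac{\alpha_1(P^{2r}+\alpha_0)}{\alpha_1^2}$$
is a sum of squares of rational functions. Any complete proof of Theorem \ref{theorem:main} thus also proves Artin's theorem \cite{artin}.

\section{Conclusions and Future Work}
\label{sec:conclusion}

The algebra behind the corrected verification theorem reduces to three maximality arguments. The first constructs an order, the second supplies intermediate values, and the third returns to real states through a single interval. The proof uses Zorn's lemma and gives no bound on the degrees of the multipliers. It remains to be seen whether a finite version of Lemma \ref{lemma:specialize} can also shorten effective proofs such as \cite{lpr}.

\begin{thebibliography}{99}

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 62, pp. 3861--3876, 2017.

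\bibitem{clark} A. Clark, ``Verification and synthesis of control barrier functions,'' arXiv:2104.14001, 2021. Statements are cited from this version.

\bibitem{krivine} J.-L. Krivine, ``Anneaux pr\'eordonn\'es,'' \emph{J. Analyse Math.}, vol. 12, pp. 307--326, 1964.

\bibitem{stengle} G. Stengle, ``A Nullstellensatz and a Positivstellensatz in semialgebraic geometry,'' \emph{Math. Ann.}, vol. 207, pp. 87--97, 1974.

\bibitem{clark2} A. Clark, ``A semi-algebraic framework for verification and synthesis of control barrier functions,'' arXiv:2209.00081, 2022.

\bibitem{dai} H. Dai and F. Permenter, ``Convex synthesis and verification of control-Lyapunov and barrier functions with input constraints,'' arXiv:2210.00629, 2022.

\bibitem{zhang} H. Zhang, M. H. Kazma, M. Ma, T. T. Johnson, and A. F. Taha, ``Verification and forward invariance of control barrier functions for differential-algebraic systems,'' arXiv:2603.13509, 2026.

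\bibitem{mestres} P. Mestres and J. Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{alyaseen} M. Alyaseen, N. Atanasov, and J. Cort\'es, ``Continuity and boundedness of minimum-norm CBF-safe controllers,'' arXiv:2306.07398, 2023.

\bibitem{konda} R. Konda, A. D. Ames, and S. Coogan, ``Characterizing safety: Minimal barrier functions from scalar comparison systems,'' arXiv:1908.09323, 2019.

\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{as} E. Artin and O. Schreier, ``Algebraische Konstruktion reeller K\"orper,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 5, pp. 85--99, 1927.

\bibitem{lpr} H. Lombardi, D. Perrucci, and M.-F. Roy, ``An elementary recursive bound for effective Positivstellensatz and Hilbert 17-th problem,'' arXiv:1404.2338, 2014.

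\bibitem{artin} E. Artin, ``\"Uber die Zerlegung definiter Funktionen in Quadrate,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 5, pp. 100--115, 1927.

\bibitem{lang} S. Lang, ``The theory of real places,'' \emph{Ann. of Math.}, vol. 57, pp. 378--391, 1953.

\bibitem{cohen} P. J. Cohen, ``Decision procedures for real and $p$-adic fields,'' \emph{Comm. Pure Appl. Math.}, vol. 22, pp. 131--151, 1969.

\bibitem{pr} D. Perrucci and M.-F. Roy, ``Elementary recursive quantifier elimination based on Thom encoding and sign determination,'' arXiv:1609.02879, 2016.

\bibitem{adh} M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, \emph{Asymptotic Differential Algebra and Model Theory of Transseries}, Appendix B. Princeton University Press, 2017.

\bibitem{gh} H. Gross and P. Hafner, ``\"Uber die Eindeutigkeit des reellen Abschlusses eines angeordneten K\"orpers,'' \emph{Comment. Math. Helv.}, vol. 44, pp. 491--494, 1969.

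\bibitem{cr} M. Coste and M.-F. Roy, ``Thom's lemma, the coding of real algebraic numbers and the computation of the topology of semi-algebraic sets,'' \emph{J. Symbolic Comput.}, vol. 5, pp. 121--129, 1988.

\end{thebibliography}

\end{document}
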